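# Testing Dependence in Labeled Graphs under Data-Dependent Alignments: Finite-Sample Guarantees and Optimal Error Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled networks are usually compared after an algorithm has aligned their nodes. The algorithm searches for agreement, so it can create the dependence that a later test is meant to assess. Papagiannis, Prabantu, Grama and Szpankowski recently bounded the false-positive probability of a mutual information test when either the structure or the labels are independent, treating the alignment as fixed. We prove a finite-sample bound for these two null hypotheses that holds for all alignments simultaneously. It covers inhomogeneous independent-edge models with arbitrary correlation between the two graphs. For correlated labeled Erdős–Rényi graphs, we show that our test has the optimal false-positive exponent. With fixed model parameters, it runs in polynomial time and matches an oracle that knows the true alignment. We also obtain a sharp detection threshold that extends the Wu–Xu–Yu and Ding–Du thresholds to labeled graphs with polynomially large alphabets.

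## 1 Introduction

Protein contact maps, interaction networks and citation networks carry information in both their edges and their node labels. Two such graphs may be dependent through their *structure*, through their *labels*, or through both. Papagiannis et al. [13] ask for a test that takes a candidate node alignment and declares dependence only when both kinds are present. Their main result (Theorems 3.2 and 3.3 of [13], combined in their equation (15)) bounds the false-positive probability under either kind of independence.

Their analysis treats the alignment as fixed, although in applications it is computed from the graphs being tested. Under structural independence, a union bound over the $n!$ alignments corrects for this. Under label independence it is useless: it costs about $n\log n$ nats, while labels from an alphabet of size $k$ supply at most $n\log k$. The test must use the edges to certify that the matching algorithm had little freedom, and it must do so without knowing how strongly the edges are correlated.

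**Contributions.** We strengthen the main result of [13] in three ways.

1. *Validity for every alignment.* We subtract a *structural deficit* from the empirical mutual information of the labels. One explicit threshold then controls false positives under both null hypotheses, for every $n$ and all full or partial alignments at once (Theorems 3.2 and 3.3).

2. *Optimal exponents.* In the correlated Erdős–Rényi model, we determine the best false-positive exponent of any test with this guarantee. Our test attains it from any alignment with $o(n)$ errors (Theorem 3.6). When the structure is informative enough, the exponent equals that of an oracle. In the sparse regime it is a difference of two densest-subgraph values.

3. *A sharp threshold.* We locate the point below which no such test has nontrivial power, and show how labels move it (Theorem 3.7).

We also show that Theorem 3.2 of [13] needs a correction as printed (Example 2.2), and we give a finite-sample version of their label bound for their own statistic (Remark 2).

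**Prior Literature.** The label analysis in [13] follows the test for strings of Aktulga et al. [1] and rests on a $\chi^2$ approximation. Saxena and Lyzinski [15] study the power lost to errors in a given alignment. Fishkind et al. [9] document the spurious agreement created by optimizing an alignment. Protecting against selection by a simultaneous guarantee is the approach of Berk et al. [3] in regression.

For unlabeled graphs with a hidden alignment, Wu, Xu and Yu [17] found the sharp detection threshold in the dense regime, and Ding and Du [6] found it in the sparse regime. Both treat only the null of independent graphs. For attributed graphs, [12, 18, 19] give thresholds for recovering the alignment. We know of no earlier test of label independence between correlated graphs that has a finite-sample guarantee for arbitrary data-dependent alignments and an optimal exponent.

Our proofs build on several ideas from graph matching. That a well-connected common subgraph certifies an alignment goes back to Cullina et al. [5], and was developed in [7, 8, 16]. The closest precursor of our Proposition 3.1 is the asymptotic truncated first moment of Ding and Du [7], which bounds the density of all subsets and sorts nodes by cycle length. Du [8] identified the unlabeled version of our sparse variational problem and related it heuristically to the likelihood ratio. Edge orbits, their trace formula and the truncated second moment come from [6, 17]. Our main technical addition is a non-asymptotic inequality for the deficit that holds at every density and every correlation.

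## 2 Problem Formulation

Let $G$ and $H$ be graphs on node sets $V_1$ and $V_2$ of size $n$, with labels $\ell_G,\ell_H$ in an alphabet $\mathcal A$ of size $k\ge2$. For an unordered pair $e$ of nodes, $A_e$ and $B_e$ denote the edge indicators in $G$ and $H$. An *alignment* is an injection $\pi:S\to V_2$ with domain $S\subseteq V_1$. It may depend on all the data. Logarithms are natural.

The null hypothesis is that at least one of the following holds.

- *Structural independence.* The $B_e$ are independent of one another and of $(G,\ell_G,\ell_H)$.
- *Label independence.* The labels $\ell_H(v)$ are i.i.d., with an unknown law $\nu$, and independent of $(G,H,\ell_G)$. For some unknown bijection $\pi^*$, the vectors $(A_e,B_{\pi^*(e)})$ are independent over $e$. Their laws are arbitrary and may vary with $e$.

The test uses deterministic *edge scores* $x_e:\{0,1\}^2\to\mathbb R$, indexed by pairs in $V_2$, which under the null satisfy

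$$\mathbb E\exp x_e(a,B_e)\le 1,\qquad a\in\{0,1\}.\tag{1}$$

An upper bound $q$ on the edge probabilities of $H$ is enough to construct scores. For any $q<q'<1$, take $x_e(0,\cdot)=0$, $x_e(1,1)=\log\frac{q'}q$ and $x_e(1,0)=\log\frac{1-q'}{1-q}$. The hypotheses and (1) need only hold conditionally on latent variables, so block, Chung–Lu and latent-space models are included.

### 2.1 Basic Results

Fix $\kappa\ge\log n$. For an alignment $\pi$ with domain $S$, put $X_e=x_{\pi(e)}(A_e,B_{\pi(e)})$ and

$$f_\pi(T):=\sum_{e\subseteq T}X_e-\kappa|T|,\qquad \Delta(\pi):=\max_{T\subseteq S}f_\pi(T)-f_\pi(S).$$

We call $\Delta(\pi)\ge0$ the *structural deficit*. It vanishes exactly when, for every $U\subseteq S$, the pairs of $S$ that meet $U$ have total score at least $\kappa|U|$.

For an injection $\sigma:S\to V_1$, let $\mathrm{cyc}(\sigma)$ be its number of cycles. Let $j(u)$ be the length of the cycle through $u$, with $j(u)=\infty$ if there is none. Put $j(\{u,v\})=\max\{j(u),j(v)\}$. The following lemma is proved in Appendix A.

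**Lemma 2.1.** *For all $\pi$ and $\sigma$ with domain $S$,*

$$-\Delta(\pi)\le\sum_{e\subseteq S}\Big(1-\frac1{j(e)}\Big)X_e-\kappa\big(|S|-\mathrm{cyc}(\sigma)\big).$$

### 2.2 Mutual Information

Let $\hat P_\pi$ be the empirical law of $(\ell_G(u),\ell_H(\pi(u)))$ over $u\in S$, and let $I(\hat P_\pi)$ be its mutual information. Our statistic is

$$\Lambda(\pi):=|S|\,I(\hat P_\pi)-\Delta(\pi)-\log\binom n{|S|},\tag{2}$$

with $\Lambda=0$ for the empty alignment.

For comparison, [13] takes $S=V_1$ and gives node $u$ the weight $w_u=1-\frac1n\#\{e\ni u:A_e\ne B_{\pi(e)}\}$. Their distribution $\hat Q$ places mass $w_u/n$ on the label pair of $u$. The remaining mass, denoted $2\hat M$, goes to an extra symbol $(\star,\star)$. If $\tilde Q$ is $\hat Q$ conditioned on $\mathcal A^2$ and $h$ is the binary entropy, their statistic is

$$I(\hat Q)=h(2\hat M)+(1-2\hat M)\,I(\tilde Q).\tag{3}$$

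The next example shows why we change the statistic.

**Example 2.2.** Let $G,H$ be independent $\mathcal G(n,0.1)$ graphs with independent uniform binary labels. Align them by sorting the nodes by label. All but $o_P(n)$ aligned labels agree, and $w_u\to0.82$ uniformly. Hence $I(\hat Q)\to\tau(0.09)\approx1.04$, where $\tau(M)=h(2M)+(1-2M)\log2$. Two identical, correctly aligned labeled graphs give at most $\log2\approx0.69$. Independent data therefore score higher than a perfect copy.

The same limit arises with a fixed alignment, independent edges and identical labels. Theorem 3.2 of [13] inverts $\tau$ on $(0,1/6)$, and with $\theta=\tau(0.05)$ it asserts that $\mathbb P(I(\hat Q)>\theta)\to0$. This probability tends to one. The proof there needs $\tau$ to be decreasing, whereas $\tau$ increases on that interval.

## 3 Main Results

We begin with a proposition showing that few alignments can have a small deficit, whatever the correlation between the graphs. It is proved in Appendix B.

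**Proposition 3.1.** *Suppose that (1) holds and that the vectors $(A_e,B_{\pi^*(e)})$ are independent for some bijection $\pi^*$. Then for every $S\subseteq V_1$,*

$$\sum_{\pi:S\hookrightarrow V_2}\mathbb E\exp(-\Delta(\pi))\le\big(1+2n\exp(-\kappa)\big)^{|S|}.$$

We also use the method of types [4]. There are $R_m=\binom{m+k^2-1}{k^2-1}$ joint types of length $m$, and

$$R:=\sum_{m=0}^nR_m=\binom{n+k^2}{k^2}.$$

Write $I(\hat P)=\mathsf H_2-\mathsf H_{2|1}$, the entropy of the second label minus its conditional entropy given the first. For a fixed first label sequence, at most $\exp(m\mathsf H_{2|1})$ second sequences produce the joint type $\hat P$.

### 3.1 Structural Independence

Under this null we control the larger statistic

$$\Lambda_{\rm str}(\pi):=|S|\,I(\hat P_\pi)+f_\pi(S)-\log\binom n{|S|}.$$

Taking $T=\emptyset$ in the definition of $\Delta$ shows that $\Lambda\le\Lambda_{\rm str}$.

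**Theorem 3.2.** *Under structural independence and (1), for every $n$ and $\theta$,*

$$\mathbb P\big(\exists\,\pi:\ \Lambda_{\rm str}(\pi)\ge\theta\big)\le R\exp(-\theta).$$

*Proof.* Condition on $(G,\ell_G,\ell_H)$, and fix $S$ with $|S|=m$. By (1), $\mathbb E\exp f_\pi(S)\le n^{-m}$ for each $\pi$ with domain $S$.

Let label $b$ occur $n_b$ times in $H$, and consider a joint type $\hat P$ in which it occurs $m_b$ times as the second label. To specify an alignment of this type, choose the labels of the images and then the images. By Gibbs' inequality, the number of choices is at most

$$\exp(m\mathsf H_{2|1})\prod_bn_b^{m_b}\le n^m\exp(m\mathsf H_{2|1}-m\mathsf H_2)=n^m\exp(-mI(\hat P)).$$

So the sum of $\mathbb E\exp\Lambda_{\rm str}(\pi)$ over alignments with domain $S$ is at most $R_m/\binom nm$. Sum over $S$ and apply Markov's inequality. ∎

### 3.2 Label Independence

Now the graphs may be correlated, and the true alignment may have a very large structural score.

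**Theorem 3.3.** *Under label independence and (1), for every $n$ and $\theta$,*

$$\mathbb P\big(\exists\,\pi:\ \Lambda(\pi)\ge\theta\big)\le R\exp\big(2n^2\exp(-\kappa)-\theta\big).$$

*Proof.* Fix $\pi$ with $|S|=m$. Under $\nu$, a label sequence with empirical entropy $\mathsf H_2$ has probability at most $\exp(-m\mathsf H_2)$. Given $(G,H,\ell_G)$, each joint type $\hat P$ therefore has probability at most $\exp(-mI(\hat P))$. Hence

$$\mathbb E\big[\exp(mI(\hat P_\pi))\mid G,H,\ell_G\big]\le R_m.$$

The deficit depends only on the edges, so Proposition 3.1 gives

$$\sum_\pi\mathbb E\exp\Lambda(\pi)\le\sum_{m=0}^nR_m\big(1+2n\exp(-\kappa)\big)^m\le R\exp\big(2n^2\exp(-\kappa)\big).$$

Markov's inequality finishes the proof. ∎

To combine the theorems, fix a level $\alpha$ and set

$$\theta^*:=\log(R/\alpha)+2n^2\exp(-\kappa).$$

Given a candidate $\pi$, declare dependence if $\Lambda(\pi|_T)\ge\theta^*$ for some subset $T$ of its domain. Then

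$$\mathbb P\big(\text{some candidate leads to a declaration}\ \big|\ \text{indep. structure}\vee\text{indep. labels}\big)\le\alpha.\tag{4}$$

We write $p(\pi)$ for the associated $p$-value, that is, the least $\alpha$ at which dependence is declared, capped at one.

*Remark 1.* Since (4) is simultaneous, a user may run several matching algorithms, refine their outputs and discard nodes without further correction.

*Remark 2.* Suppose that $\pi$ is a fixed bijection and that $\ell_H$ is i.i.d. and independent of $(G,H,\ell_G)$. Then, for arbitrary graphs and every $n$, the statistic of [13] satisfies

$$\mathbb P\big(I(\hat Q)\ge h(2\hat M)+\theta/n\big)\le R\exp(-\theta).$$

This needs neither their $\chi^2$ approximation nor their extreme per-node mismatch counts.

To prove it, condition on $(G,H,\ell_G)$. Let $O_{ab}(w)$ be the total weight of the nodes with label pair $(a,b)$, and put

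$$F(w)=\sum_{a,b}O_{ab}\log\frac{O_{ab}}{\nu(b)\sum_{b'}O_{ab'}}.$$

By (3), $n(I(\hat Q)-h(2\hat M))\le F(w)$. Joint convexity of relative entropy makes $\mathbb E\exp F(w)$ convex on $[0,1]^n$. At each vertex of this cube, the type count bounds it by $R$. Now apply Markov's inequality.

### 3.3 Optimal Exponents and the Detection Threshold

We use the synthetic model of [13] with equal edge densities. Let $\pi^*$ be a uniform bijection, let $G\sim\mathcal G(n,q)$, and let $\ell_G$ be i.i.d. uniform. Each $B_{\pi^*(e)}$ copies $A_e$ with probability $\rho$ and is otherwise a fresh Bernoulli($q$) variable. Each $\ell_H(\pi^*(u))$ copies $\ell_G(u)$ with probability $r$ and is otherwise fresh and uniform. All these choices are independent.

Call this law $\mathbf P$. Setting $\rho=0$ gives the null $\mathbf P_{\rm str}$, and setting $r=0$ gives the null $\mathbf P_{\rm lab}$. The likelihood ratio of one aligned edge pair is

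$$L(1,1)=\gamma:=1+\frac{\rho(1-q)}q,\qquad L(0,1)=L(1,0)=1-\rho,\qquad L(0,0)=1+\frac{\rho q}{1-q}.$$

We take $x_e=\log L$, which satisfies (1) under both nulls, and $\kappa=\log n+\log\log n$.

Let $I_{\rm str}$ and $I_{\rm lab}$ be the mutual informations of one aligned edge pair and one aligned label pair. We assume that $q\le\frac12$, that $\rho>0$ is bounded away from one, and that $r\in(0,1]$ is fixed. The alphabet size $k\le\sqrt n$ is either fixed or tends to infinity. The regime is described by three limits:

$$\frac{nI_{\rm str}}{\log n}\to c\in(0,\infty],\qquad\frac{\log\gamma}{\log n}\to\mu\in[0,1],\qquad\frac{\log k}{\log n}\to\beta\in[0,\tfrac12].$$

Fixed $q,\rho,k$ correspond to $c=\infty$ and $\mu=\beta=0$. We write "w.h.p." for "with probability tending to one".

Let $C$ be the set of nodes whose label was copied, and put $|S|_\beta:=|S|-\beta|S\cap C|$. For $c<\infty$ define

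$$\Phi(c,\beta):=\begin{cases}\big(c/2-1+\beta r\big)_+,&\mu=0,\\[1mm] \displaystyle\lim_{n\to\infty}\frac1n\max_S\big\{\mu|E(S)|-|S|_\beta\big\},&\mu>0.\end{cases}$$

Here $E(S)$ is the edge set induced on $S$ in a $\mathcal G(n,c/(\mu n))$ graph independent of $C$. Appendix C shows that the limit exists in probability and is deterministic. The function $\Phi$ is nonnegative and nondecreasing in $c$. Set

$$c^*:=\inf\{c:\Phi(c,\beta)>0\}.$$

Two auxiliary results are proved in Appendices C and D. Write $W(S):=\sum_{e\subseteq S}\log L(A_e,B_{\pi^*(e)})$.

**Lemma 3.4.** *The following hold under $\mathbf P$.*

1. *If $\mu=0$ or $c=\infty$, then $\max_S\big|W(S)-\binom{|S|}2I_{\rm str}\big|=o_P(n^2I_{\rm str})$.*
2. *If $c<\infty$, then $\max_S\{W(S)-|S|_\beta\log n\}=(\Phi(c,\beta)+o_P(1))\,n\log n$. This also holds with $0$ in place of $\beta$, and when $S$ must avoid a data-dependent set of $o_P(n)$ nodes.*
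3. *If $c<\infty$ and $\mu'>\mu$, there is $\delta>0$ such that w.h.p. $W(S)\le\mu'|S|\log n$ whenever $|S|\le\delta n$.*
4. *If $\mu+\beta<1$ and $c<c^*$, there is $\varepsilon>0$ such that w.h.p. $W(S)\le(1-\varepsilon)|S|_\beta\log n$ for all $S$.*

**Proposition 3.5.** *Let $c<\infty$.*

1. *Any events $F_n$ determined by the data with $\mathbf P(F_n)\ge\frac13$ satisfy $\mathbf P_{\rm str}(F_n)\ge\exp(-(\Phi(c,\beta)+o(1))\,n\log n)$.*
2. *If $\mu+2\beta<1$ and $c<c^*$, the total variation distance between the laws of the data under $\mathbf P$ and $\mathbf P_{\rm str}$ tends to zero.*

Call an alignment *almost correct* if it agrees with $\pi^*$ on $n-o_P(n)$ nodes. Its errors may be adversarial. The *uniform level* of a test is the larger of the probabilities, under $\mathbf P_{\rm str}$ and $\mathbf P_{\rm lab}$, that some alignment makes it declare dependence.

**Theorem 3.6 (Optimal exponent).** *Define $E_n$ and a scale $a_n$ in either of the following cases.*

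- *(a) If $c=\infty$, or if $\mu=0$ and $c>2$, let $E_n=a_n=nI_{\rm lab}$.*
- *(b) If $c<\infty$, let $E_n=\big(\Phi(c,\beta)-\Phi(c,0)\big)\,n\log n$ and $a_n=n\log n$.*

*Under $\mathbf P$, every almost correct alignment satisfies*

$$p(\pi)\le\exp(-E_n+o_P(a_n)).$$

*Conversely, every test that has power at least $\frac12$ when given $\pi^*$ has uniform level at least $\exp(-E_n-o(a_n))$. In case (a), this lower bound holds even if the test is always given $\pi^*$ under the null.*

*Proof.* Let $\iota(S)$ be $\log k$ times the number of nodes in $S$ whose aligned labels agree. W.h.p. no label occurs more than $2n/k$ times in $H$. For $m=|S|$ we then have $m\mathsf H_2\ge m\log\frac{mk}{2n}\ge m\log k-n$. Fano's inequality gives $m\mathsf H_{2|1}\le m\log2+m\log k-\iota(S)$. Thus, for all alignments and all $S$,

$$|S|\,I(\hat P_{\pi|_S})\ge\iota(S)-2n.\tag{5}$$

Also $2n^2\exp(-\kappa)=o(n)$ and $\log R\le2n$, with $\log R=O(\log n)$ for fixed $k$. When $k\to\infty$, $I_{\rm lab}\sim r\log k$. So $\log R+2n^2\exp(-\kappa)=o(a_n)$ in every case.

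*Achievability in (a).* Let $S$ maximize $f_\pi$ among sets of correctly aligned nodes. Then $\Delta(\pi|_S)=0$. By Lemma 3.4(1), uniformly over such sets $T$ of size $xn$,

$$f_\pi(T)=\big(x^2/2-x/c+o_P(1)\big)n^2I_{\rm str}.$$

The function $x^2/2-x/c$ has its unique maximum on $[0,1]$ at $x=1$. Hence $|S|=n-o_P(n)$ and $\log\binom n{|S|}=o_P(n)$. Finally, $|S|I(\hat P_{\pi|_S})\ge(1-o_P(1))nI_{\rm lab}$. For fixed $k$ this follows from the law of large numbers, and for $k\to\infty$ it follows from (5).

*Achievability in (b).* Let $S$ maximize $W(S)-|S|_\beta\log n$ among sets of correctly aligned nodes. By Lemma 3.4(2),

$$\iota(S)-\Delta(\pi|_S)\ge|S\cap C|\log k+f_{\pi^*}(S)-\max_{T\subseteq V_1}f_{\pi^*}(T)=E_n-o_P(n\log n).\tag{6}$$

Combine this with (5) and $\log\binom n{|S|}\le n$.

*Converse in (a).* Given $\pi^*$, the log-likelihood ratio of $\mathbf P$ against $\mathbf P_{\rm lab}$ is a sum of $n$ i.i.d. terms with mean $I_{\rm lab}$ and variance $O(I_{\rm lab}^2)$. W.h.p. it is at most $(1+o(1))nI_{\rm lab}$. A change of measure gives the claim.

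*Converse in (b).* Let $\mathbf P_0$ be the law with $\rho=r=0$. The density $Z_1=d\mathbf P_{\rm lab}/d\mathbf P_0$ depends only on the edges. The density $Z_2=d\mathbf P_{\rm str}/d\mathbf P_0$ depends only on the labels. Under $\mathbf P$, the edges have their $\mathbf P_{\rm lab}$ law and the labels have their $\mathbf P_{\rm str}$ law.

Fix $\eta>0$, and let $\mathcal D$ be the event that some alignment has $f_\pi(S)\ge(\Phi(c,0)-\eta)n\log n$. Lemma 3.4(2) gives $\mathbf P_{\rm lab}(\mathcal D)\to1$. By (1) and a union bound,

$$\mathbf P_0(\mathcal D)\le2^n\exp\big(-(\Phi(c,0)-\eta)n\log n\big).$$

With $z_n=\exp((\Phi(c,0)-2\eta)n\log n)$, it follows that

$$\mathbf P(Z_1<z_n)\le\mathbf P_{\rm lab}(\mathcal D^c)+z_n\mathbf P_0(\mathcal D)\to0.$$

Under $\mathbf P_{\rm str}$, the sequence $\ell_H$ is uniform given $\ell_G$ and its own histogram. So $Z_2$ is at most the reciprocal of the marginal probability of that histogram. There are at most $4^n$ histograms, and hence $Z_2\le5^n$ w.h.p.

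Let $F$ be the event that some alignment leads to a declaration, and let $F'=F\cap\{Z_1\ge z_n,\ Z_2\le5^n\}$. For large $n$, $\mathbf P(F')\ge\frac13$, and

$$\mathbf P_{\rm lab}(F)\ge z_n5^{-n}\,\mathbf P_{\rm str}(F').$$

Apply Proposition 3.5(1) and let $\eta\to0$. ∎

*Remark 3.* Theorem 3.2 is also optimal for its own null. If $c<\infty$, the set in (6) gives $\Lambda_{\rm str}\ge(\Phi(c,\beta)-o_P(1))n\log n$, matching Proposition 3.5(1). If $c=\infty$, the set of correct nodes gives $\Lambda_{\rm str}\ge(1-o_P(1))\binom n2I_{\rm str}$. No test does better, because $W(V_1)=(1+o_P(1))\binom n2I_{\rm str}$ is the log-likelihood ratio against $\mathbf P_{\rm str}$ given $\pi^*$.

**Theorem 3.7 (Sharp threshold).** *Suppose that $\mu+2\beta<1$.*

1. *If $c<c^*$, the power of every test is at most its uniform level plus $o(1)$.*
2. *If $c>c^*$, and $\mu=0$ or $\beta>0$, then $p(\pi)\to0$ in probability under $\mathbf P$ for every almost correct alignment.*

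*For $\mu=0$, the threshold is $c^*=2(1-\beta r)$.*

*Proof.* Part 1 follows from Proposition 3.5(2). In part 2, Theorem 3.6(a) covers $c=\infty$ and $\mu=\beta=0$. For $\beta>0$ and $c<\infty$, it suffices by Theorem 3.6(b) to show that $\Phi(c,\beta)>\Phi(c,0)$.

This is immediate if $\Phi(c,0)=0$. Otherwise, parts 2 and 3 of Lemma 3.4 show that w.h.p. a maximizer of $W(S)-|S|\log n$ has at least $\delta'n$ nodes, for some $\delta'>0$. This maximizer can be chosen independently of $C$. Hence $\Phi(c,\beta)\ge\Phi(c,0)+\beta r\delta'$. ∎

At $\beta=0$, the constant $c^*$ is the unlabeled threshold of [17] when $\mu=0$, and that of [6] when $0<\mu<1$.

### 3.4 Practical Threshold Computation and Time Complexity

The threshold $\theta^*$ is explicit. Examining only some restrictions of $\pi$, or replacing $\Delta$ by an upper bound, preserves (4). This gives efficient versions of the test.

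**Proposition 3.8.** *If $\gamma\to\infty$, or if $q$ and $\rho$ are fixed, a polynomial-time test satisfying (4) attains the exponents of Theorem 3.6.*

*Proof.* Suppose that $\gamma\to\infty$. On subsets of the domain of $\pi$, define

$$f^+(T)=\sum_{e\subseteq T}X_e^+-\sum_{u\in T}\Big(\kappa+\sum_{e\ni u}X_e^-\Big),$$

where $X_e^\pm$ are the positive and negative parts of $X_e$. Let $\Delta^+(S)=\max_{T\subseteq S}f^+(T)-f^+(S)$. For $T\subseteq S$ we have $f^+(S)-f^+(T)\le f_\pi(S)-f_\pi(T)$, so $\Delta^+(S)\ge\Delta(\pi|_S)$.

Only mismatched pairs have negative scores. They number $O_P(n^2q)$, and each score is $O(\rho)$ in size. By (9) in Appendix C, $|f^+-f_\pi|\le2\sum_eX_e^-=o_P(n^2I_{\rm str})$.

The function $f^+$ is a supermodular quadratic. Minimum cuts [14] therefore compute $\Delta^+$, the largest maximizer $S_0$ of $f^+$, and a maximizer $S_1$ of $f^++\iota$. Run the test on $S_0$ and $S_1$, using $\Delta^+$. For every $S$, supermodularity gives

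$$f^+(S\cup S_0)-f^+(S_0)\ge f^+(S)-f^+(S\cap S_0)\ge-\Delta^+(S).\tag{7}$$

In case (a), a maximizer of $f^+$ among sets of correct nodes has $\Delta^+=0$ and, as before, $n-o_P(n)$ elements. By (7) it lies in $S_0$. Since $\Delta^+(S_0)=0$, the set $S_0$ attains the exponent. In case (b), (7) gives

$$\iota(S_1)-\Delta^+(S_1)\ge\max(f^++\iota)-f^+(S_0)\ge\iota(S)-\Delta^+(S)$$

for every $S$. Now use (5) and (6).

Suppose instead that $q$ and $\rho$ are fixed. Keep the nodes $u$ with $\sum_{e\ni u}X_e\ge nI_{\rm str}/2$. Consider this sum when $u$ is sent to $v$ and all other nodes are aligned by $\pi^*$. By Hoeffding's inequality, uniformly in $u$ and $v$, it is $nI_{\rm str}+o_P(n)$ if $v=\pi^*(u)$, and at most $o_P(n)$ otherwise. The errors of $\pi$ change each sum by $o_P(n)$. So w.h.p. the retained set $S$ consists exactly of the correct nodes.

Let $X$ be the score matrix on $S$, with zero diagonal, and let $D$ be the diagonal matrix of its row sums. For $U\subseteq S$,

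$$f_\pi(S)-f_\pi(S\setminus U)=\mathbf 1_U^\top\big(D-X/2-\kappa\,\mathrm{Id}\big)\mathbf 1_U.$$

Positive semidefiniteness of this matrix certifies $\Delta(\pi|_S)=0$ in $O(n^3)$ operations. If the check fails, we make no declaration. It succeeds w.h.p., because $D_{uu}=(1+o_P(1))nI_{\rm str}$ uniformly, while $X$ is a principal submatrix of the true score matrix, whose norm is $nI_{\rm str}+O_P(\sqrt n)$. ∎

## 4 Numerical Illustration

We evaluate the formulas, without simulation, at parameters from the first synthetic experiment of [13]: $n=2000$, $q=0.05$, $k=26$ and $\rho=r=0.7$. Here $I_{\rm str}\approx0.095$ and $I_{\rm lab}\approx1.73$.

With $\kappa=2\log n$ and $\alpha=0.05$, we have $\theta^*<1520$, whereas $nI_{\rm lab}\approx3458$. A full alignment with zero deficit and this much label information has $p(\pi)<\exp(-1900)$, however it was found.

For the structural null, McDiarmid's inequality as used in [13], evaluated at the typical mismatch under $\mathbf P$, gives the exponent $4\rho^2q^2(1-q)^2n^2\approx0.0044\,n^2$. The optimal exponent in Remark 3 has leading term $\binom n2I_{\rm str}\approx0.047\,n^2$.

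## 5 Conclusion

Subtracting the structural deficit from the label information gives a finite-sample test that remains valid after any search over alignments. In the correlated Erdős–Rényi model, it has the optimal false-positive exponent and reaches the sharp detection threshold in the regimes stated above.

Some cases remain open. When $\beta=0<\mu$ and $c<\infty$, we show that the optimal exponent is $o(n\log n)$ but do not find its leading term. We do not locate the detection threshold when $\mu+2\beta\ge1$, and we do not treat the locally dependent edge models mentioned in [13]. As in that paper, finding a good candidate alignment is a separate problem.

## A Proof of Lemma 2.1

Let $T_i=\{u\in S:j(u)\le i\}$. Since $\sum_{i\ge j}\frac1{i(i+1)}=\frac1j$, any node costs $\kappa_u$ satisfy

$$\sum_{i\ge1}\frac1{i(i+1)}\Big(\sum_{e\subseteq T_i}X_e-\sum_{u\in T_i}\kappa_u\Big)=\sum_{e\subseteq S}\frac{X_e}{j(e)}-\sum_{u\in S}\frac{\kappa_u}{j(u)}.\tag{8}$$

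Take $\kappa_u=\kappa$. The left side is an average of values of $f_\pi$, so it is at most $\max_Tf_\pi(T)$. On the right, $\sum_u1/j(u)=\mathrm{cyc}(\sigma)$. Subtract both sides from $f_\pi(S)$. ∎

## B Proof of Proposition 3.1

Fix $\pi$, and put $\sigma=(\pi^*)^{-1}\circ\pi$ and $\xi_e=(A_e,B_{\pi^*(e)})$. The score $X_e$ depends on the first coordinate of $\xi_e$ and the second coordinate of $\xi_{\sigma(e)}$.

Under $e\mapsto\sigma(e)$, the pairs inside $S$ split into closed *orbits* and open *chains*. Different components use disjoint sets of the $\xi_e$, so they are independent. The value $j=j(e)$ is constant on each component and is infinite on chains. An orbit has length $m\ge j$, with one exception: the opposite nodes of an even cycle form an *antipodal* orbit of length $j/2$.

We bound $\mathbb E\exp((1-1/j)\sum X_e)$ on each component $e_1,\dots,e_m$, where $e_{i+1}=\sigma(e_i)$.

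*Chains.* Integrate $\xi_{\sigma(e_m)},\xi_{e_m},\dots,\xi_{e_2}$ in this order. Each variable appears in only one remaining factor, through its second coordinate. By (1), $\mathbb E\exp\sum_iX_{e_i}\le1$.

*Orbits with $m\ge j$.* If $m=1$, the coefficient $1-1/j$ is zero. Otherwise, deleting any one term leaves a sum to which the chain argument applies. By convexity,

$$\mathbb E\exp\Big(\big(1-\tfrac1m\big)\sum_iX_{e_i}\Big)\le\frac1m\sum_{l=1}^m\mathbb E\exp\sum_{i\ne l}X_{e_i}\le1.$$

Jensen's inequality gives the same bound for the coefficient $1-1/j\le1-1/m$.

*Antipodal orbits.* Use $\exp X_{e_1}\le\sum_{a\in\{0,1\}}\exp x_{\pi(e_1)}(a,B_{\pi(e_1)})$. In each of the two resulting products, $A_{e_1}$ no longer appears, so the chain argument applies. Thus $\mathbb E\exp\sum_iX_{e_i}\le2$. By Jensen's inequality, the bound $2$ also holds with the coefficient $1-1/j$.

There are at most $|S|-\mathrm{cyc}(\sigma)$ even cycles. Lemma 2.1 now gives

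$$\mathbb E\exp(-\Delta(\pi))\le\omega^{|S|-\mathrm{cyc}(\sigma)},\qquad\omega:=2\exp(-\kappa).$$

To sum over $\sigma$, choose its values one at a time. At each step, at most one choice closes a cycle, and we give it weight $1$. At most $n$ other choices have weight $\omega$. The weights along any complete sequence of choices multiply to $\omega^{|S|-\mathrm{cyc}(\sigma)}$. The total is therefore at most $(1+n\omega)^{|S|}$. ∎

## C Proof of Lemma 3.4

**Preliminaries.** Let $\mathbb E_0$ denote expectation for two independent Bernoulli($q$) variables. Put $p_{11}=\gamma q^2$ and $g(x)=x\log x-x+1$. Then

$$\rho q\le p_{11},\qquad\rho^2/\gamma\le p_{11},\qquad\rho^2\le2\gamma I_{\rm str},\qquad I_{\rm str}=p_{11}\log\gamma+O(p_{11}).\tag{9}$$

The first two bounds follow from $\rho\le q\gamma$. The third follows from $I_{\rm str}=\mathbb E_0g(L)$, $\mathbb E_0(L-1)^2=\rho^2$, and $g''\ge1/\gamma$ on $(0,\gamma]$. For the last, the three outcomes other than $(1,1)$ contribute $O(\rho q)$ to $I_{\rm str}$.

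For $t>-1$, the function $x^{1+t}-1-(1+t)(x-1)$ has second derivative at most $t(1+t)\gamma^tg''(x)$ on $(0,\gamma]$. Both this function and $g$ vanish at $1$, together with their first derivatives. Hence, under $\mathbf P$,

$$\mathbb EL^t=\mathbb E_0L^{1+t}\le\exp\big(t(1+t)\gamma^tI_{\rm str}\big).\tag{10}$$

**Part 1.** Fix a small $\eta>0$ and take $t=\pm\eta/(1+\log\gamma)$. Then $(1+t)\gamma^t=1+O(\eta)$. By (10) and Chernoff's bound, $W(S)$ is within $O(\eta)n^2I_{\rm str}$ of its mean, except with probability at most

$$2\exp\Big(-\frac{\eta^2n^2I_{\rm str}}{1+\log\gamma}\Big).$$

Under either hypothesis, $nI_{\rm str}/(1+\log\gamma)\to\infty$. A union bound over the $2^n$ sets proves the claim.

**Part 2.** Suppose that $\mu=0$. By part 1 and $|C|=rn+o_P(n)$, the normalized maximum converges to the maximum on $[0,1]$ of

$$\psi_c(x)=cx^2/2-x+\beta\min(x,r).$$

Excluding $o_P(n)$ nodes does not affect this limit. The function $\psi_c$ is convex on $[0,r]$ and on $[r,1]$. If $\psi_c(r)>0$, then $c>2(1-\beta)/r\ge1/r$, which implies $\psi_c(1)\ge\psi_c(r)$. So the maximum is $\max\{\psi_c(0),\psi_c(1)\}=\Phi(c,\beta)$.

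Suppose that $\mu>0$. By (9), $np_{11}\to c/\mu$. The common edges under $\pi^*$ form a $\mathcal G(n,p_{11})$ graph with edge set $E$. All other pairs contribute $O_P(n^2\rho q)=O_P(n)$ in total absolute score. Thus, uniformly in $S$,

$$W(S)=\mu|E(S)|\log n+o_P(n\log n).\tag{11}$$

The sum of squared degrees in this graph is $O_P(n)$. By Cauchy–Schwarz, deleting $o_P(n)$ nodes removes $o_P(n)$ edges.

It remains to show that the limit defining $\Phi$ exists and depends only on the limiting mean degree. We use load-balancing duality, as in [2, 10]. Split each edge into shares $y_{e,u},y_{e,v}\ge0$ with sum one, and put $b_u=1-\beta\mathbf 1_{u\in C}$. The minimax theorem gives

$$\min_y\sum_u\Big(\mu\sum_{e\ni u}y_{e,u}-b_u\Big)_+=\max_{z\in[0,1]^{V_1}}\Big\{\mu\sum_{uv\in E}\min(z_u,z_v)-\sum_ub_uz_u\Big\}.$$

Integrating over the level sets of $z$ shows that the right side equals $\max_S\{\mu|E(S)|-|S|_\beta\}$.

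The left side is a convex minimization over $[0,1]^E$, with subgradient coordinates in $[-1,1]$. Run $J$ projected subgradient steps of size $J^{-1/2}$ from equal shares, taking the derivative of $(\cdot)_+$ at zero to be zero. By the standard subgradient estimate, the averaged iterate is within $(|E|/4+|E|)/(2\sqrt J)$ of the minimum.

At this iterate, the term for $u$ depends only on the $(J+1)$-neighborhood of $u$, marked by $C$, and is at most $\deg u$. Sparse Erdős–Rényi graphs with i.i.d. marks converge locally in probability to a marked Poisson branching tree [11], and their degrees are uniformly integrable. So the average of these terms converges in probability to a constant $\Phi_J$. The normalized optimum is w.h.p. within $O(J^{-1/2})$ of $\Phi_J$. Hence $(\Phi_J)$ is Cauchy, and the normalized optimum converges to its limit.

Both arguments apply equally with $0$ in place of $\beta$.

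**Part 3.** Choose $\mu<\mu_1<\mu_2<\mu_3<\mu'$. For $1\le m=|S|\le\delta n$, use (10) with $t=\log(n/m)/(\mu_2\log n)$. For large $n$ we have $t\le1/\mu_2$ and $\gamma^t\le(n/m)^{\mu_1/\mu_2}$. For small $\delta$,

$$\log\mathbf P\big(W(S)>\mu'm\log n\big)\le-tm\log n\,\big(\mu'-O(\delta^{1-\mu_1/\mu_2})\big)\le-\frac{\mu_3}{\mu_2}\,m\log\frac nm.$$

The union bound is at most $\sum_{1\le m\le\delta n}\big(3(m/n)^{\mu_3/\mu_2-1}\big)^m$. This tends to zero if $\delta$ is small enough.

**Part 4.** Apply part 3 with $\mu<\mu'<1-\beta$. Since $|S|_\beta\ge(1-\beta)|S|$, this handles $|S|\le\delta n$. For larger sets, it suffices to show that $W(S)-|S|_\beta\log n\le-\varepsilon n\log n$ for some $\varepsilon>0$.

If $\mu=0$, this follows from part 1, because $\psi_{c^*}\le0$ implies $\psi_c(x)\le-(c^*-c)x^2/2$.

If $\mu>0$, choose $c<c'<c^*$, and let $S$ maximize $\mu|E(S)|-|S|_\beta$ subject to $|S|\ge\delta n$. Add independent edges to raise the density to $c'/(\mu n)$. W.h.p. $S$ gains at least $(c'-c)\delta^2n/(3\mu)$ edges. Since $\Phi(c',\beta)=0$, its original value was at most $-(c'-c)\delta^2n/3+o_P(n)$. Now use (11). ∎

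## D Proof of Proposition 3.5

**Reduction to a second moment.** Reveal $Y=(\ell_G,\ell_H,C,\pi^*(C))$, which has the same law under $\mathbf P$ and $\mathbf P_{\rm str}$. Partition $V_1$ into $k+1$ blocks: the set $V_1\setminus C$ and the $k$ label classes within $C$. Given $Y$, the bijection $\pi^*$ is uniform on the set $\Pi$ of bijections that map each block to its counterpart in $V_2$.

Let $W_\pi$ be $W$ computed with $\pi$ in place of $\pi^*$, and define

$$\mathcal E_\pi=\big\{W_\pi(S)\le(1-\varepsilon)|S|_\beta\log n+D\ \text{ for all }S\big\},\qquad Z=\frac1{|\Pi|}\sum_{\pi\in\Pi}\exp(W_\pi(V_1))\,\mathbf 1_{\mathcal E_\pi}.$$

For part 1, take $\varepsilon=0$ and $D=(\Phi(c,\beta)+\eta)n\log n$, with $\eta>0$ arbitrary. For part 2, take $D=0$ and $\varepsilon$ from Lemma 3.4(4). In both cases $\mathbf P(\mathcal E_{\pi^*})\to1$.

For any event $F$ of the data, $\mathbf E_{\rm str}[Z\mathbf 1_F]=\mathbf P(F\cap\mathcal E_{\pi^*})$. By Cauchy–Schwarz, part 1 follows from $\mathbf E_{\rm str}Z^2\le\exp(D+o(n\log n))$. Part 2 follows from $\mathbf E_{\rm str}Z^2\le1+o(1)$, since then $Z\to1$ in $L^1$.

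Dropping one indicator gives

$$\mathbf E_{\rm str}[Z^2\mid Y]\le\frac1{|\Pi|^2}\sum_{\pi,\pi'}\mathbf E\big[\exp(W_\pi(V_1))\mathbf 1_{\mathcal E_\pi}\mid Y,\ \pi^*=\pi'\big].\tag{12}$$

Here $\sigma=(\pi')^{-1}\circ\pi$ is a uniform block-preserving permutation. All the bounds below are uniform in $Y$.

**Using the truncation.** Fix $K\le n$, and call cycles of length at most $K$ *short*. Let $z$ be the number of short cycles of $\sigma$, and let $y$ be the number of them inside $C$. Set $j(u)=\infty$ on all other cycles.

Identity (8), with $\kappa_u=(1-\varepsilon)b_u\log n$, shows that on $\mathcal E_\pi$,

$$\sum_eX_e/j(e)\le(1-\varepsilon)(z-\beta y)\log n+D.$$

So for every $s\in[0,1]$, which may depend on $\sigma$,

$$\exp(W_\pi(V_1))\mathbf 1_{\mathcal E_\pi}\le n^{s(1-\varepsilon)(z-\beta y)}\exp(sD)\prod_eL(A_e,B_{\pi(e)})^{1-s/j(e)}.\tag{13}$$

**Orbit factors.** The expectation of the product factors over orbits. Put $q_1=q$, $q_0=1-q$ and $M_t(a,b)=\sqrt{q_aq_b}\,L(a,b)^t$. An orbit of length $m$ with exponent $t=1-s/j$ contributes $\operatorname{tr}\big((M_1M_t)^m\big)$.

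The matrix $M_t$ is positive semidefinite, since $L(0,0)L(1,1)\ge L(0,1)^2$. Its norm is at most one, since $\sum_bq_bL(a,b)^t\le1$ by Jensen's inequality. The orbit therefore contributes at most $1+\lambda^m$, where $\lambda$ is the smaller eigenvalue of $M_1^{1/2}M_tM_1^{1/2}$.

The vector $(\sqrt q,-\sqrt{1-q})$ is an eigenvector of $M_1$ with eigenvalue $\rho$. Using it as a test vector gives

$$\lambda\le\rho q(1-q)\big[\gamma^t-2(1-\rho)^t+L(0,0)^t\big].$$

The right side increases from $0$ at $t=0$ to $\rho^2$ at $t=1$. If $\gamma\ge2$, then $q\gamma\le2\rho$, so the right side is also at most $2\rho q\gamma^t\le4\rho^2\gamma^{t-1}$.

In addition, $M_t^{1/2}M_1M_t^{1/2}\preceq M_t$ gives $\lambda\le M_t(1,1)\le\gamma^{t-1}$. For $\gamma\ge2$ and $m\ge j$, these bounds combine to give

$$\lambda^m\le4\rho^2\gamma^{-sm/j}\le4\rho^2\gamma^{-s}.$$

There are $N\le\min(Kz^2,n^2)$ orbits with both endpoints in short cycles. At most $z$ of them are antipodal, and each of those contributes at most $2$. The product $\Omega$ of the $N$ contributions thus satisfies, for large $n$,

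$$\Omega\le\begin{cases}\exp(N\rho^2),&s=0,\\2^z\exp(4N\rho^2\gamma^{-s}),&\mu>0,\\2^z\exp(N\rho^4),&s=1.\end{cases}\tag{14}$$

The last line holds because a pair of fixed points has $t=0$, and every other non-antipodal orbit has $m\ge2$.

Orbits that meet a long cycle have length greater than $K/2$. Together they contribute at most $\exp(n^2\rho^K)$. By (9), $\rho^2\le n^{\mu-1+o(1)}$, and $n\rho^2/\gamma=O(1)$ when $\mu>0$.

**Counting cycles.** In a uniform permutation, the expected number of ordered tuples of distinct cycles with lengths $j_1,\dots,j_i$ is at most $1/(j_1\cdots j_i)$. So the expected number of $i$-element sets of short cycles in one block is at most $(1+\log K)^i/i!$. The blocks are independent, and $k$ of them lie in $C$. Hence, for $z\ge1$,

$$\mathbb P(z,y)\le\frac{(1+\log K)^zk^y}{y!\,(z-y)!}\le\Big(\frac{6(1+\log K)}z\Big)^zk^y.\tag{15}$$

**Part 1.** Take $K=n$ and $s=1$, so that there are no long cycles. The second line of (14) if $\mu>0$, or the third if $\mu=0$, gives $\Omega\le\exp(O(n))$. By (13) and (15), each pair $(z,y)$ contributes to (12) at most

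$$\Big(\frac{6n(1+\log n)}z\Big)^z(kn^{-\beta})^y\exp(D+O(n))\le\exp(D+o(n\log n)).$$

There are at most $(n+1)^2$ such pairs, which proves part 1.

**Part 2.** Fix an integer $K>4/(1-\mu)$, so that long cycles contribute a factor $1+o(1)$. Fix $\eta>0$ with $2\eta<\min\{1-\mu-2\beta,\ \varepsilon/2\}$. We split (12) into three ranges of $z$.

*Range $z\le n^{\beta+\eta}$.* Take $s=0$. Then $\Omega\le\exp(Kz^2\rho^2)=1+o(1)$. This whole range contributes at most $1+o(1)$.

*Range $n^{\beta+\eta}<z\le n^{1-\mu-\eta}$.* Take $s=0$ again. Then $\Omega\le\exp(o(z))$, and by (15) each pair $(z,y)$ contributes at most $n^{-\eta z/2}$.

*Range $z=n^\zeta$ with $\zeta>1-\mu-\eta$.* Take $s=1$ if $\mu=0$, and $s=\min\{1,(\zeta-1+\mu+\eta)/\mu\}$ otherwise. In both cases $\zeta\ge1-\mu-\eta+s\mu$.

We check that $\Omega\le\exp(O(z))$ using (14). If $\mu=0$, then $z\rho^4=o(1)$. If $\mu>0$ and $s<1$, then $z\rho^2\gamma^{-s}\le n^{-\eta+o(1)}$. If $\mu>0$ and $s=1$, then $z\rho^2/\gamma=O(1)$.

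Put $b=\beta y/z\in[0,\beta]$. By (13) and (15), the pair $(z,y)$ contributes at most $n^{(\chi+o(1))z}$, where

$$\chi=b-\zeta+s(1-\varepsilon)(1-b)\le\eta-(1-s)(1-\mu-b)-s\varepsilon(1-b)\le-\eta.$$

In the last two ranges $z>n^\eta$, and each of at most $(n+1)^2$ terms is at most $n^{-\eta z/2}$. Their sum is $o(1)$. Hence $\mathbf E_{\rm str}Z^2\le1+o(1)$, which proves part 2. ∎
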